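# A Short Proof of Watanabe's Convergence Theorem for Stochastic Approximation Processes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the theorem of M. Watanabe [1] on mean square convergence of a Robbins–Monro (RM) process in Hilbert space, under the same assumptions. It also gives short proofs of the three lemmas on real sequences in [1]. Those lemmas descend from the following result of C. Derman and J. Sacks [2], which J. H. Venter [3] later extended.

**Lemma A.** *Let $x_n,\alpha_n,a_n,v_n\ge0$ and let $w_n$ be real. Assume that $\alpha_n\to0$, that $\sum a_n=\infty$, and that $\sum v_n$ and $\sum w_n$ converge. If $x_{n+1}\le\max\{\alpha_n,(1+v_n)x_n-a_n+w_n\}$ for all large $n$, then $x_n\to0$.*

Watanabe replaces convergence of the two series by conditions on windows of indices. From now on we assume

$$a_n\ge0,\qquad a_n\to0,\qquad \sum_{n=1}^\infty a_n=\infty. \tag{1.1}$$

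For $T>0$ let $a(n,T)$ be the largest $k\ge n$ with $\sum_{i=n}^k a_i\le T$, or $n$ if there is none. Given real sequences $\{v_n\}$ and $\{w_n\}$, put

$$W(n,k)=\sum_{i=n}^k w_i\prod_{j=i+1}^k(1+v_j),\qquad W(n,n-1)=0.$$

The window conditions are

$$\lim_{n\to\infty}\max_{n\le k<a(n,T)}\Big|\sum_{i=n}^k v_i\Big|=0,\qquad \lim_{n\to\infty}\max_{n\le k<a(n,T)}|W(n,k)|=0. \tag{1.2}$$

**Lemma B** ([1, Lemmas 1 and 2]). *Let (1.2) hold for every $T>0$, let $\alpha>0$, and let $x_n\ge0$ satisfy*

$$x_{n+1}\le\max\{\alpha,(1+v_n)x_n-a_n+w_n\} \tag{1.3}$$

*for all large $n$. Then $\limsup x_n\le\alpha$ in each of the following cases:*

(i) *$\liminf x_n<\infty$, and $\sum_{i=n}^{a(n,T)}v_i^2\to0$ for every $T>0$;*

(ii) *$\sum v_n$ and $\sum v_n^2$ converge.*

**Lemma C** ([1, Lemma 3]). *Let (1.2) hold for every $T>0$, let $\alpha>0$, and let $x_n\ge0$ satisfy*

$$x_{n+1}\le\max\{\alpha,(1-a_n+v_n)x_n+w_n\} \tag{1.4}$$

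*for all large $n$. Then $\limsup x_n\le\alpha$.*

The theorem of [1] concerns an RM process whose regression function is coercive and grows at most linearly. The perturbation of that function, the bias and the second moment of the noise obey window conditions and need not be summable. The precise assumptions are A1 to A3 of Section 4.

The only proof known to us is the one in [1]. It treats small and large states separately, projects each noiseless step onto a ball, and derives a recursion for the second moment of $(\|X_n\|-\alpha)^+$. It then applies Lemma C, whose proof needs product estimates, an auxiliary recursion and a separate boundedness argument.

We need none of these steps for the theorem. The coercivity assumption gives $\langle x,M(x)\rangle\ge\lambda(\|x\|^2-\varepsilon)$ for *every* $x$, so expanding a square yields a linear recursion for $E\|X_n\|^2$ itself. One last-visit estimate (Lemma 3.1) settles that recursion. **The theorem uses only Lemma 1 below.** Lemma 1 and its estimate also give Lemmas B and C, and the conditions on $v_n^2$ in Lemma B turn out to be unnecessary.

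The individual devices are known. Linear recursions for the second moment go back to K. L. Chung [4]. Iterating an inequality that contains a maximum is the method of [2], and is also used in [1]. The conditions (1.2) are of Kushner–Clark type [5]. Their relation to decompositions and weighted averages of the noise is studied by I.-J. Wang, E. K. P. Chong and S. R. Kulkarni [6], [7], and our sequences $\rho_n$ and $r_n$ are adaptations of those ideas. Subtracting a recursively averaged noise sequence is also familiar from J. N. Tsitsiklis [8]. Among recent works, [9] extends Lemma A in order to prove a version of Dvoretzky's theorem, and [10] treats non-summable errors under square-summable bounds on the increments. Both concern almost sure convergence. We use no result from any of these papers.

## 2. Fundamental lemmas

Write $n^*=a(n,2)$, and call the set of integers $[n,n^*)$ a *window*. Once $a_i\le1/2$ for all $i\ge n$, the maximality of $n^*$ gives

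$$1<\sum_{i=n}^{n^*-1}a_i\le2. \tag{2.1}$$

Call a real sequence $\{v_n\}$ *negligible* if

$$\lim_{n\to\infty}\max_{n\le k<n^*}\Big|\sum_{i=n}^k v_i\Big|=0.$$

The following facts are immediate from the definition and (2.1).

- Negligible sequences tend to $0$ and form a vector space.
- If $\rho_n\to0$, then $\{a_n\rho_n\}$ is negligible.
- If $0\le v_n'\le v_n$ for large $n$ and $\{v_n\}$ is negligible, then so is $\{v_n'\}$.

**Lemma 1.** *Let $c,\alpha>0$, and let $\{v_n\}$ and $\{b_n\}$ be negligible, with $b_n\ge0$. If a real sequence $\{x_n\}$ satisfies*

$$x_{n+1}\le\max\{\alpha,(1-ca_n+v_n)x_n+b_n\}$$

*for all large $n$, then $\limsup x_n\le\alpha$.*

The next two lemmas allow additive errors of either sign.

**Lemma 2.** *Let (1.2) hold for $T=2$, and let $\alpha>0$. If a real sequence $\{x_n\}$ satisfies (1.4) for all large $n$, then $\limsup x_n\le\alpha$.*

**Lemma 3.** *Let (1.2) hold for $T=2$, let $\alpha>0$, and let a real sequence $\{x_n\}$ satisfy (1.3) for all large $n$. If either* (i) *$\liminf x_n<\infty$ or* (ii) *$\sum v_n$ converges, then $\limsup x_n\le\alpha$.*

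**Remark 1.** Lemma 2 contains Lemma C, and Lemma 3 contains Lemma B. When $\sum v_n$ converges, the first condition in (1.2) holds automatically. For this reason [1, Lemma 2] does not list it.

**Remark 2.** Take $a_n=1/n$, $v_n=(-1)^n/\sqrt n$ and $w_n=0$. Then Lemma 3(ii) applies. Neither case of Lemma B applies, because $\sum_{i=n}^{a(n,T)}v_i^2\to T$.

## 3. Proofs of the lemmas

We begin with the last-visit estimate.

**Lemma 3.1.** *Let $\{d_n\}$ be negligible, $\alpha>0$ and $0<\eta<c$. There is $m_0$ with the following property. If $k\ge m\ge m_0$ and numbers $y_m,\dots,y_k\ge\alpha$ satisfy*

$$y_{n+1}\le\max\{\alpha,\ y_n\exp(d_n-ca_n)\} \tag{3.1}$$

*for $m\le n<k$, then*

$$y_k\le\exp(\eta)\max\Big\{\alpha,\ y_m\exp\Big(-(c-\eta)\sum_{i=m}^{k-1}a_i\Big)\Big\}. \tag{3.2}$$

*Proof.* Choose $m_0$ so that, for every $n\ge m_0$, (2.1) holds and $\sum_{i=n}^l d_i\le\eta$ whenever $n\le l<n^*$.

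Let $j$ be the last index in $[m,k]$ with $y_j=\alpha$, or $j=m$ if there is none, and put $s=\sum_{i=j}^{k-1}a_i$. Cut $[j,k)$ at $j^*,(j^*)^*,\dots$. This produces at most $s$ whole windows, by (2.1), followed by an initial part of one more window. Hence $\sum_{i=j}^{k-1}d_i\le\eta(s+1)$.

For $j\le n<k$ we have $y_{n+1}>\alpha$, so (3.1) reduces to $y_{n+1}\le y_n\exp(d_n-ca_n)$. Multiplying these inequalities gives

$$y_k\le y_j\exp\big(\eta-(c-\eta)s\big).$$

Since $y_j=\alpha$ or $j=m$, this proves (3.2). ∎

**Proof of Lemma 1.** Put $y_n=\max\{x_n,\alpha\}$ and $d_n=v_n+b_n/\alpha$. Then $\{d_n\}$ is negligible. For large $n$ we have $1-ca_n+v_n\ge0$, and so

$$(1-ca_n+v_n)x_n+b_n\le(1-ca_n+d_n)y_n\le y_n\exp(d_n-ca_n).$$

Thus (3.1) holds for all large $n$. Given $0<\eta<c$, fix a large $m$ and let $k\to\infty$ in (3.2). Since $\sum a_n=\infty$, we get $\limsup y_k\le\alpha\exp(\eta)$. Now let $\eta\to0$. ∎

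A reader interested only in the theorem may now pass to Section 4.

**Proof of Lemma 2.** Take $n_0$ so that (2.1) holds for $n\ge n_0$, and let $n_{p+1}=n_p^*$. For $n_p\le n<n_{p+1}$ define

$$\rho_n=W(n_p,n-1),\qquad f_n=\begin{cases}W(n_p,n)&\text{if }n=n_{p+1}-1,\\ 0&\text{otherwise.}\end{cases}$$

Then $\rho_n\to0$ and $f_n\to0$ by (1.2), and

$$(1+v_n)\rho_n+w_n=W(n_p,n)=\rho_{n+1}+f_n. \tag{3.3}$$

A window containing three of the indices $n_{p+1}-1$ would contain two disjoint whole windows, contrary to (2.1). So each window $[n,n^*)$ with $n\ge n_0$ contains at most two nonzero $f_i$. It follows that $b_n=a_n|\rho_n|+|f_n|$ is negligible.

Put $z_n=x_n-\rho_n$ and fix $\alpha'>\alpha$. By (1.4) and (3.3), for large $n$,

$$\begin{aligned}z_{n+1}&\le\max\{\alpha-\rho_{n+1},\ (1-a_n+v_n)z_n-a_n\rho_n+f_n\}\\ &\le\max\{\alpha',\ (1-a_n+v_n)z_n+b_n\}.\end{aligned}$$

Lemma 1 gives $\limsup x_n=\limsup z_n\le\alpha'$. Let $\alpha'\downarrow\alpha$. ∎

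**Proof of Lemma 3.** Define $r_1=0$ and $r_{n+1}=(1-a_n+v_n)r_n+w_n$. Lemma 2 applies to $\{r_n\}$ with any positive constant in place of $\alpha$. It also applies to $\{-r_n\}$, with $-w_n$ in place of $w_n$. Hence $r_n\to0$. Subtracting $r_{n+1}$ from (1.3) gives

$$x_{n+1}-r_{n+1}\le\max\{\alpha-r_{n+1},\ (1+v_n)(x_n-r_n)-a_n(1-r_n)\}.$$

Fix $\alpha'>\alpha$ and put $y_n=\max\{x_n-r_n,\alpha'\}$. Then, for large $n$,

$$y_{n+1}\le\max\{\alpha',\ (1+v_n)y_n-a_n/2\}. \tag{3.4}$$

At any such $n$ for which $y_n\le L$, this implies

$$y_{n+1}\le\max\{\alpha',\ (1-ca_n+v_n)y_n\},\qquad c=1/(2L). \tag{3.5}$$

So if $\{y_n\}$ is bounded, Lemma 1 gives $\limsup x_n\le\alpha'$, and letting $\alpha'\downarrow\alpha$ proves the lemma. It remains to show boundedness.

In case (i) there is $K_0\ge\alpha'$ such that $y_m\le K_0$ for infinitely many $m$. Put $L=3K_0$, $c=1/(2L)$ and $\eta=\min\{1,c/2\}$. Choose one such $m$, so large that (3.4) holds from $m$ on and Lemma 3.1 applies with $d_n=v_n$ and with $\alpha'$ for $\alpha$. If $y_m,\dots,y_{k-1}\le L$, then (3.5), and hence (3.1), holds for $m\le n<k$. So (3.2) gives $y_k\le\exp(1)K_0<L$. By induction, $y_k\le L$ for all $k\ge m$.

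In case (ii), (3.4) gives $y_{n+1}\le\max\{\alpha',y_n\exp(v_n)\}$ from some index $m$ on. Iterating and using $\alpha'\le y_m$, we get

$$y_k\le y_m\max_{m\le j\le k}\exp\Big(\sum_{i=j}^{k-1}v_i\Big).$$

The right side is bounded in $k$ because $\sum v_n$ converges. ∎

## 4. An application of Lemma 1

The setting is that of [1, Section 4]. Let $H$ be a real separable Hilbert space with Borel $\sigma$-field $\mathcal B$, and let $\{\mathcal F_n\}$ be a filtration on a probability space $(\Omega,\mathcal F,P)$. Let $M_n:H\to H$ be Borel measurable, and let $Z_n:H\times\Omega\to H$ be $\mathcal B\times\mathcal F_{n+1}$-measurable. Starting from a nonrandom $X_1\in H$, the RM process is

$$X_{n+1}=X_n-a_n\{M_n(X_n)+Z_n(X_n)\}. \tag{4.1}$$

By induction, $X_n$ is $\mathcal F_n$-measurable. In the following assumptions $\beta_n,\gamma_n,\delta_n$ are nonnegative numbers.

**A1.** The sequence $\{a_n\}$ satisfies (1.1).

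**A2.** There are a Borel map $M:H\to H$ and a constant $K>0$ such that:

(i) $\|M(x)\|\le K(1+\|x\|)$ for all $x$;

(ii) for each $\varepsilon>0$ there is $\lambda=\lambda(\varepsilon)>0$ with $\langle x,M(x)\rangle\ge\lambda(1+\|x\|^2)$ whenever $\|x\|^2>\varepsilon$;

(iii) $\|M_n(x)-M(x)\|\le\beta_n(1+\|x\|)$ for all $x$ and $n$;

(iv) $\sum_{i=n}^{a(n,T)}a_i\beta_i\to0$ for every $T>0$.

**A3.** The noise satisfies:

(i) $\|E[Z_n(X_n)\mid\mathcal F_n]\|\le\gamma_n(1+\|X_n\|)$ a.s. for all $n$;

(ii) $\sum_{i=n}^{a(n,T)}a_i\gamma_i\to0$ for every $T>0$;

(iii) $E[\|Z_n(X_n)\|^2\mid\mathcal F_n]\le\delta_n(1+\|X_n\|^2)$ a.s. for all $n$;

(iv) $\sum_{i=n}^{a(n,T)}a_i^2\delta_i\to0$ for every $T>0$.

**Theorem** (Watanabe [1]). *Under* A1 *to* A3*, the process (4.1) satisfies $\lim_{n\to\infty}E\|X_n\|^2=0$.*

*Proof.* Fix $\varepsilon>0$ and let $\lambda=\lambda(\varepsilon)$. Then

$$\langle x,M(x)\rangle\ge\lambda(\|x\|^2-\varepsilon)\qquad\text{for all }x\in H. \tag{4.2}$$

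For $\|x\|^2>\varepsilon$ this follows from A2(ii). For $\|x\|^2\le\varepsilon$ the right side is nonpositive. The left side is nonnegative, since A2(ii) applies to any $x\ne0$ with threshold $\|x\|^2/2$.

Put $u_n=E\|X_n\|^2$ and $G_n=M_n(X_n)+Z_n(X_n)$. By A2(i), A2(iii) and A3(iii),

$$E\|G_n\|^2\le\{4(K+\beta_n)^2+2\delta_n\}(1+u_n). \tag{4.3}$$

In particular, every $u_n$ is finite, by induction. By A2(iii) and A3(i),

$$\|E[G_n\mid\mathcal F_n]-M(X_n)\|\le(\beta_n+\gamma_n)(1+\|X_n\|)\quad\text{a.s.}$$

Conditioning on $\mathcal F_n$, and using (4.2) and $t(1+t)\le2(1+t^2)$, we obtain

$$E\langle X_n,G_n\rangle\ge\lambda(u_n-\varepsilon)-2(\beta_n+\gamma_n)(1+u_n). \tag{4.4}$$

Insert (4.3) and (4.4) into $u_{n+1}=u_n-2a_nE\langle X_n,G_n\rangle+a_n^2E\|G_n\|^2$. The result is

$$u_{n+1}-\varepsilon\le(1-2\lambda a_n+v_n)(u_n-\varepsilon)+(1+\varepsilon)v_n, \tag{4.5}$$

where

$$v_n=4a_n(\beta_n+\gamma_n)+4a_n^2(K+\beta_n)^2+2a_n^2\delta_n\ge0.$$

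The sequences $a_n\beta_n$, $a_n\gamma_n$ and $a_n^2\delta_n$ are negligible by assumption, and $a_n^2$ is negligible because $a_n\to0$. For large $n$ we have $a_n\beta_n\le1$, so $a_n^2(K+\beta_n)^2\le2K^2a_n^2+2a_n\beta_n$. Hence $\{v_n\}$ is negligible.

Apply Lemma 1 to (4.5) with $x_n=u_n-\varepsilon$, $c=2\lambda$, $b_n=(1+\varepsilon)v_n$ and $\alpha=\varepsilon$. It gives $\limsup u_n\le2\varepsilon$, and $\varepsilon>0$ was arbitrary. ∎

**Remark.** The proof uses A2(ii) only through (4.2). The theorem therefore remains true if A2(ii) is replaced by the requirement that, for each $\varepsilon>0$, (4.2) holds with some $\lambda>0$.
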